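\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ins}{\mathsf{ins}}
\allowdisplaybreaks

\begin{document}

\title{Pooling Storage Constrained Databases: The Asymptotic Capacity of Freshly Masked Private Read-Update-Write with Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In private read-update-write (PRUW), successive users read and update one of $M$ submodels kept in $N$ databases, while hiding the indices, the updates and the model. We give a scheme for arbitrary storage constraints and collusion patterns, and a converse that couples the reading cost $C_R$ with the writing cost $C_W$. The scheme attains a cost independent of $M$ whenever the databases outside each colluding set can hold more than one copy of the model. It needs exponentially long submodels, and users who do not disclose a key that is secret shared in the storage. The converse shows that every zero-error scheme with deterministic databases, even a nonlinear and interactive one, satisfies $1/C_R+1/C_W\leq1+1/M$. Thus, the limiting total cost of 4 in existing schemes cannot be lowered for large $M$. For freshly masked schemes, in which later updates stay hidden even if an earlier state of the storage is exposed, the converse matches our scheme asymptotically. If any $T<N$ databases may collude and each can hold at least $\mu_0$ copies of the model, then the optimal tradeoff among such schemes tends to $1/C_R+1/C_W=1-T/N$ as $M$ and $(N-T)\mu_0$ grow. The corresponding total cost is $4N/(N-T)$, whereas the known cross-subspace alignment schemes require $N\geq3T+1$.
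\end{abstract}

\section{Introduction}

Federated submodel learning (FSL) \cite{billion} saves communication by letting each user train only the part of a model that concerns its own data. Both the choice of this part and the resulting update are sensitive. Private read-update-write (PRUW) is the problem of hiding them information-theoretically, by spreading the model over several databases \cite{kimlee,jiajafar,pruw}.

The standard PRUW schemes are built on cross-subspace alignment (CSA) \cite{csa}. Jia and Jafar \cite{jiajafar} obtain a total cost, in submodels communicated per user, that approaches 4 as the number $N$ of databases grows. They note that this is within a factor of two of the optimum, and leave optimality open. To protect the indices and the updates against $T$ colluding databases, their scheme needs $N\geq3T+1$. Vithana and Ulukus \cite{source} ask for the smallest cost when non-colluding databases have arbitrary storage constraints. They combine several MDS codes, and lose in the process from rounding the code parameters and from a parity effect. Their results are achievability results. As far as we know, no general converse shows that private reading and private writing compete with each other.

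In this work, we address both sides of the problem. On the achievability side, we separate the secrecy of the data from the privacy of the index. The databases are pooled, by secret sharing, into one memory whose contents no coalition can see, although the operations on it are public. Inside this memory we run one copy of a scheme for \emph{non-colluding} virtual databases for \emph{every} value of its random seed, and we secretly shuffle the virtual databases of the different copies. A coalition sees all queries, but cannot tell which of them belong together, and the shuffled list is independent of the indices. Collusion and heterogeneous storage then enter the cost only through the efficiency of secret sharing.

On the converse side, we show that $1/C_R+1/C_W\leq1+1/M$ for all zero-error schemes with deterministic databases, where $C_R$ and $C_W$ are the reading and writing costs and $M$ is the number of submodels. This closes the factor of two. For schemes that mask updates with fresh randomness, as those of \cite{jiajafar,source} and ours do, the same secret sharing efficiency appears in the converse. This determines their optimal costs, for any $T<N$, in the limit of many submodels and large total storage. For linear schemes with uniform masks and equal storage constraints, we also determine the exact dependence on $N$ and $T$ at every finite storage level.

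Several ingredients come from earlier work. Mixing the queries of many instances of a private information retrieval (PIR) scheme is the idea behind PIR from anonymity \cite{ikos,iklm}, where the mixing is done by an anonymous channel among many clients. Here a single user mixes parts of one request, and the privacy is perfect. Using every value of the seed is suggested by the pairing of channel states in ergodic interference alignment \cite{ergodic}. Secret permutations that are periodically renewed go back to oblivious RAM \cite{go}, and a permutation known only to the users appears in PRUW with sparsification \cite{pruw}. Multi-server oblivious RAM \cite{km,metadoram} studies the order of growth of the cost for short blocks, while we study the constant for long ones. Linear programs over collusion patterns appear for PIR in \cite{ylk}. Our converse combines the exchange of indices used in PIR converses \cite{sunjafar} with the information transfer method for data structures \cite{pd,ln}. Limits on reading and updating coded storage without index privacy are studied in \cite{rdcds}.

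\section{Problem Formulation}

The model consists of $M$ submodels $W_1,\dotsc,W_M\in\F_q^L$. After round $t$, database $n\in[N]=\{1,\dotsc,N\}$ holds a content $S_n^{[t]}$ of at most $\mu(n)ML$ symbols, where $\mu(n)>0$. Unlike \cite{source}, we also allow $\mu(n)>1$. We write $S^{[t]}$ for the contents of all databases. A trusted party generates $S^{[0]}$ from the initial model and its own coins. For a vector $x$ and a set $\mathcal{A}\subseteq[N]$, we write $x(\mathcal{A})$ for the sum of the entries in $\mathcal{A}$. All alphabets are finite, and entropies are in $q$-ary units.

In round $t$, a new user arrives with an index $\theta^{[t]}$ and independent private coins. The round number is public, and the user knows nothing else about the past. The round consists of a fixed number of exchanges. In each exchange, the user sends a message to every database and receives a reply. The replies and the new content of a database are deterministic functions of its old content and the messages that it receives. At the end of the reading phase, the user outputs a submodel and is given an update $\Delta^{[t]}\in\F_q^L$. The remaining exchanges form the writing phase. All of these functions may be nonlinear and may depend on $t$.

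\emph{Correctness:} The output in round $t$ always equals the initial value of submodel $\theta^{[t]}$ plus all earlier updates made to it.

\emph{Privacy and security:} A collusion pattern $\cP$ is a family of subsets of $[N]$ whose union is $[N]$. The view of a set $\cT$ consists of the initial contents of its databases and all messages that they send and receive. For every $\cT\in\cP$, the distribution of the view over any number of rounds must be the same for all values of the initial model, the indices and the updates. We speak of \emph{$T$-collusion} when $\cP$ consists of all sets of size $T$, where $1\leq T<N$. For $T=1$, this amounts to requiring the three privacy and security constraints of \cite{source} for every distribution of the inputs.

\emph{Costs:} Message lengths are fixed in advance. In round $t$, database $n$ sends $d_{n,t}L$ symbols and receives $u_{n,t}L$ symbols, queries included. The costs, which we assume to be finite, are
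\begin{align}
C_R=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\sum_{n=1}^Nd_{n,t},\qquad
C_W=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\sum_{n=1}^Nu_{n,t},
\end{align}
and the total cost is $C_R+C_W$. Some of our results refer to the following two classes of schemes.

\emph{Freshly masked schemes:} A scheme is freshly masked if, for every $\cT\in\cP$, all $t<t'$, all indices, and every reachable value of $S^{[t]}$, the conditional distribution of $S_\cT^{[t']}$ given this value does not depend on $\Delta^{[t+1]},\dotsc,\Delta^{[t']}$. This excludes hiding updates with one-time pads that were placed in the databases beforehand. It follows from privacy whenever the messages of a user depend only on its index, update and coins, as in \cite{source}.

\emph{Masked linear schemes:} Suppose that each content and each message splits into a control part and a payload, the latter being a vector over $\F_q$ of prescribed length. Suppose also that the coins of each party split into independent control coins and noise coins, each uniform on a finite set. The scheme is masked linear if the following hold.
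\begin{enumerate}[(L1)]
\item The control parts are functions of the indices and the control coins so far.
\item Database $n$ holds a payload $y_n$ of constant length. In each round, it returns the payload $Qy_n$, then receives a payload $v_n$, and stores $Gy_n+Bv_n$. The matrices $Q,G,B$ are determined by the control parts in its view.
\item For all inputs and all $\cT\in\cP$, the payloads given to $\cT$ at initialization, or in any round, are uniform conditioned on the control coins and all earlier payloads.
\end{enumerate}
The schemes of \cite{source} have this form. Masked linear schemes are freshly masked: given the control coins and all payloads up to round $t$, a coalition later receives only uniform payloads and control parts that do not involve the updates.

\section{Main Result}

The storage constraints and the collusion pattern enter our bounds through the function
\begin{align}\label{eta}
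\eta(\lambda)=\max\left\{\frac{\lambda}{x([N])}:\ 0\leq x_n\leq\mu(n)\ \ \forall n,\quad x(\cT^c)\geq\lambda\ \ \forall\cT\in\cP\right\},\qquad\lambda>0,
\end{align}
with $\eta(\lambda)=0$ if no $x$ is feasible. This is the efficiency with which $\lambda ML$ symbols can be secret shared within the available space. It is found by a linear program.

\begin{theorem}\label{ach}
For any $M$, any storage constraints and any collusion pattern, let $C_R,C_W>0$ satisfy
\begin{align}\label{acheq}
\frac1{C_R}+\frac1{C_W}<\left(1-\frac1\lambda\right)\eta(\lambda)\qquad\text{for some }\lambda>1.
\end{align}
Then, for some $L$, there is a masked linear scheme whose reading and writing costs are at most $C_R$ and $C_W$ in every round. In particular, let $p=\mu([N])$ and $\mu_\cP=\max_{\cT\in\cP}\mu(\cT)$. If $p-\mu_\cP>1$, then every total cost larger than
\begin{align}\label{closed}
\frac{4p}{p-\mu_\cP-1}
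\end{align}
is achievable.
\end{theorem}

\begin{theorem}\label{conv}
For any $M$, $L$, storage constraints and collusion pattern, every scheme satisfies
\begin{align}\label{conv1}
\frac1{C_R}+\frac1{C_W}\leq1+\frac1M,
\end{align}
and every freshly masked scheme satisfies
\begin{align}\label{conv2}
\frac1{C_R}+\frac1{C_W}\leq\left(1+\frac1M\right)\eta\!\left(\tfrac12\right).
\end{align}
\end{theorem}

Under $T$-collusion, averaging the constraints in \eqref{eta} over $\cT$ gives $\eta(\lambda)\leq1-T/N$. The constant vector $x_n=\mu_0$, where $\mu_0=\min_n\mu(n)$, attains this value at $\lambda=(N-T)\mu_0$. We therefore obtain the following.

\begin{corollary}\label{cap}
Consider $T$-collusion with $(N-T)\mu_0>1$. Freshly masked schemes achieve every cost pair with $\frac1{C_R}+\frac1{C_W}<1-\frac TN-\frac1{N\mu_0}$, and no pair with $\frac1{C_R}+\frac1{C_W}>(1+\frac1M)(1-\frac TN)$. The infimum $C^*$ of their total costs, over all $L$, satisfies
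\begin{align}
\frac{M}{M+1}\cdot\frac{4N}{N-T}\ \leq\ C^*\ \leq\ \frac{4N}{N-T-1/\mu_0}.
\end{align}
In particular, $C^*=(1+o(1))\frac{4N}{N-T}$ as $M\to\infty$ and $(N-T)\mu_0\to\infty$.
\end{corollary}

The limit covers a fixed number of large databases, even $N=2$, as well as many databases of a fixed small size. At finite storage, we have the following exact reduction.

\begin{theorem}\label{scale}
Fix $M$ and $q$. Let $\mathcal{C}_{N,T}$ be the closure of the set of triples $(\mu,C_R,C_W)$ for which some masked linear scheme, under $T$-collusion and with $\mu(n)=\mu$ for all $n$, has costs at most $C_R$ and $C_W$. Then the set
\begin{align}\label{norm}
\left\{\left((N-T)\mu,\ \frac{N-T}{N}C_R,\ \frac{N-T}{N}C_W\right):\ (\mu,C_R,C_W)\in\mathcal{C}_{N,T}\right\}
\end{align}
is the same for all $1\leq T<N$.
\end{theorem}

\begin{remark}
The condition $p-\mu_\cP>1$ is the best possible, except for the case of equality. The contents determine the model, since users can read all of it. For a uniform model $W$, this gives $ML=H(W|S_\cT^{[0]})\leq\mu(\cT^c)ML$. Hence, no scheme exists if $p-\mu_\cP<1$.
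\end{remark}

\begin{remark}
In the setting of \cite{source}, where $T=1$ and $\mu(n)\leq1$, the optimal total cost over \emph{all} schemes lies between $\frac{4M}{M+1}$ and $\frac{4p}{p-2}$ when $p>2$. It therefore tends to 4 as $M$ and $p$ grow, with no assumption on masking or linearity.
\end{remark}

\begin{remark}
The bounds also nearly match for arbitrary storage profiles and collusion patterns, in the following sense. Multiplying all storage constraints by $2\lambda$ turns the old value of $\eta(\frac12)$ into the new value of $\eta(\lambda)$. Thus, for $\lambda>1$, our scheme with $2\lambda$ times the storage comes within any factor larger than $\frac{\lambda}{\lambda-1}(1+\frac1M)$ of both costs of any freshly masked scheme.
\end{remark}

\section{Proposed Scheme}

In this section, we prove Theorem~\ref{ach}. The idea can be seen in the two-database PIR scheme with queries $z$ and $z+e_\theta$, where $z\in\F_q^M$ is uniform and $e_\theta$ is a unit vector. Anyone who sees both queries learns $\theta$. Suppose instead that a separate part of the model is read with each value of $z$. Then each of the two lists of queries contains every vector exactly once. If the parts are kept in two independent secret orders, the two lists together reveal nothing. Equal contents would disclose the pairing, so the contents must be hidden, but PRUW requires this in any case.

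\subsection{PRUW with Virtual Databases}

We first describe the schemes to be run inside the pool. They hide the index from each single virtual database, and need not hide any data.

A \emph{plain scheme} serves $E$ rounds on submodels of length $\ell$, using $J$ virtual databases and a seed $z$ from a finite set $\cZ$. Virtual database $j$ holds a vector $y_j\in\F_q^{s_j}$, which is initially a function of $z$ and the model. In each round, it receives an \emph{instruction} $(Q_j,G_j,B_j)$ that depends only on $z$ and the indices so far. It returns $Q_jy_j$, receives a vector $v_j$, and stores $G_jy_j+B_jv_j$. All dimensions are fixed in advance. We require the following.
\begin{enumerate}[(P1)]
\item The requested submodel is a function of $z$, the indices so far, and the answers in the current round. The vectors $v_j$ are functions of these and of the current update. After round $E$, the whole model is a function of $z$, the indices, and $y_1,\dotsc,y_J$.
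\item Let $\ins_j(\boldsymbol{\theta},z)$ be the sequence of all $E$ instructions to virtual database $j$ under the indices $\boldsymbol{\theta}\in[M]^E$. For each $j$ and uniform $z$, its distribution does not depend on $\boldsymbol{\theta}$.
\end{enumerate}
A triple $(\lambda,c_R,c_W)$ is \emph{plainly achievable} if, for arbitrarily large $E$, there is a plain scheme with $\sum_js_j\leq\lambda M\ell$, whose answers have total length at most $c_RE\ell$, and whose vectors $v_j$ have total length at most $c_WE\ell$. Instructions are not counted here.

The next lemma is a form of the CSA scheme of \cite{jiajafar,source} without the noise that protects the data.

\begin{lemma}\label{plain}
For positive integers $K,r,w$ and $J=K+r+w$, the triple $(J/K,J/r,J/w)$ is plainly achievable.
\end{lemma}

\begin{Proof}
We work over an extension $\F$ of $\F_q$ with at least $J+Krw$ elements. Maps that are linear over $\F$ are also linear over $\F_q$. A submodel consists of $Krw$ symbols $W_m(f)\in\F$, indexed by distinct points $f\in\F$. Let $\alpha_1,\dotsc,\alpha_J$ be further distinct points. Fix three partitions of the points $f$: into sets $\cK$ of size $K$, into sets $\cR$ of size $r$, and into sets $\cW$ of size $w$. The seed consists of independent uniform symbols $Z_{\cR,m,\cK}$ and $\tilde Z_{\cW,m,\cK}$ for each round.

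\emph{Storage:} For each $m$ and $\cK$, we maintain a polynomial $P_{m,\cK}$ of degree less than $K+w$ with $P_{m,\cK}(f)=W_m(f)$ for $f\in\cK$. Initially it is the one of least degree. Virtual database $j$ stores the $Mrw$ values $P_{m,\cK}(\alpha_j)$. Together, the virtual databases determine the model.

\emph{Reading phase:} For each $\cR$, virtual database $j$ returns
\begin{align}\label{read}
\sum_{m,\cK}\Bigg(Z_{\cR,m,\cK}+\mathbf{1}_{\{m=\theta\}}\sum_{f\in\cR\cap\cK}\frac1{\alpha_j-f}\Bigg)P_{m,\cK}(\alpha_j)
=\sum_{f\in\cR}\frac{W_\theta(f)}{\alpha_j-f}+\Phi_\cR(\alpha_j),
\end{align}
where $\Phi_\cR$ is a polynomial of degree less than $K+w$ that does not depend on $j$. After multiplication by $\prod_{f\in\cR}(\alpha_j-f)$, the answers are $J$ evaluations of a polynomial of degree less than $J$. The user interpolates it. Its value at $f\in\cR$ is a known nonzero multiple of $W_\theta(f)$.

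\emph{Writing phase:} Let $\psi_\cK(\alpha)=\prod_{f\in\cK}(\alpha-f)$. For each $\cW$, let $D_\cW$ be the polynomial of degree less than $w$ with $D_\cW(f)=\Delta(f)/\psi_\cK'(f)$ for $f\in\cW$, where $\cK$ is the set containing $f$. The user sends the values $D_\cW(\alpha_j)$ to virtual database $j$, which adds
\begin{align}\label{write}
\sum_{\cW}\Bigg(\tilde Z_{\cW,m,\cK}+\mathbf{1}_{\{m=\theta\}}\sum_{f\in\cW\cap\cK}\frac1{\alpha_j-f}\Bigg)\psi_\cK(\alpha_j)D_\cW(\alpha_j)
\end{align}
to $P_{m,\cK}(\alpha_j)$. This is the value at $\alpha_j$ of a polynomial of degree less than $K+w$ that equals $\mathbf{1}_{\{m=\theta\}}\Delta(f)$ at each $f\in\cK$. Thus, the storage keeps its form and represents the updated model.

The instructions to virtual database $j$ are determined by the coefficients in the large parentheses in \eqref{read} and \eqref{write}. For fixed $j$, these are independent and uniform, which gives (P2). In each round, the user downloads $JKw$ symbols and uploads $JKr$ symbols. The total storage is $JMrw$. Normalizing by the submodel length $Krw$ completes the proof.
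\end{Proof}

\subsection{Storage Mechanism: Pooling and Shuffling}

\begin{lemma}\label{pool}
Let $(\lambda,c_R,c_W)$ be plainly achievable, and let $x\geq0$ satisfy $x(\cT^c)\geq\lambda$ for all $\cT\in\cP$. For every $\epsilon>0$, there is a masked linear scheme for $\cP$ in which database $n$ stores at most $(1+\epsilon)x_nML$ symbols, and the reading and writing costs in every round are at most
\begin{align}
\frac{x([N])}{\lambda}c_R+\epsilon\qquad\text{and}\qquad\frac{x([N])}{\lambda}c_W+\epsilon.
\end{align}
\end{lemma}

\begin{Proof}
The construction has three large integer parameters $D$, $E$ and $h$, chosen in this order. Fix a plain scheme for $E$ rounds with the given parameters.

\emph{Sharing:} Let
\begin{align}
k_n=\lceil Dx_n\rceil,\qquad k=\sum_{n=1}^Nk_n,\qquad g=\min_{\cT\in\cP}\sum_{n\notin\cT}k_n\geq D\lambda.
\end{align}
We use ramp secret sharing \cite{ramp} over $\F_{q^h}$, where $q^h\geq k$. A row vector in $\F_q^{gh}$ is read as $g$ elements of $\F_{q^h}$. These are the highest coefficients of a polynomial of degree less than $k$, whose lowest $k-g$ coefficients are new uniform noise. The polynomial is evaluated at $k$ fixed distinct points, and database $n$ is given $k_n$ of the values. A set $\cT\in\cP$ holds at most $k-g$ values, which are uniform since the corresponding Vandermonde matrix has full row rank. All $k$ values determine the secret by a linear map.

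A matrix with $gh$ columns is shared row by row, with independent noise. Since reconstruction is linear and acts on rows, it commutes with addition and with multiplication on the left by a matrix over $\F_q$. The databases can therefore carry out these operations on their own shares.

\emph{Storage:} Let $L=(E+1)|\cZ|gh\ell$. Cut each submodel into $E+1$ \emph{slices}. Cut each slice into $|\cZ|$ \emph{groups}, labeled by $z\in\cZ$, and each group into $gh$ subpackets of length $\ell$. On all subpackets of group $z$, we run the plain scheme with seed $z$. The $gh$ vectors held by virtual database $j$ in these runs are the columns of a matrix $\mathbf{Y}_{j,z}\in\F_q^{s_j\times gh}$.

Each slice has its own independent uniform permutations $\pi_1,\dotsc,\pi_J$ of $\cZ$. For $j\in[J]$ and $i\in\cZ$, the databases keep shares of
\begin{align}
\mathbf{Y}_{j,\pi_j(i)}\quad\text{in slot }(j,i).
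\end{align}
A slice goes through cycles of $E+1$ steps, one per round. Steps $1,\dotsc,E$ are the rounds of the plain scheme, and step $E+1$ is a refresh. The slices are staggered so that, in every round, exactly one slice is at each step. To start in this way, the trusted party advances each slice by the required number of steps, with index 1 and zero updates, before it creates the shares.

The \emph{key} consists of the permutations of all slices and the indices used in their current cycles, padded to a fixed length. It is shared in the same way, but over a fixed extension field, so that its shares have a size that does not depend on $h$.

\emph{Reading phase:} The user first downloads the shares of the key. For each slice at a step $e\leq E$, it sends to every database, for each slot $(j,i)$, the $e$th instruction $(Q_j,G_j,B_j)$ of virtual database $j$ under the seed $\pi_j(i)$. Each database multiplies its share in this slot by $Q_j$ and returns the result. The user reconstructs $Q_j\mathbf{Y}_{j,z}$ for all $j$ and $z$, and decodes by (P1). The slice at step $E+1$ is downloaded in full, and the user decodes this slice of every submodel, again by (P1).

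\emph{Writing phase:} For each slice at a step $e\leq E$, the user computes the matrices $\mathbf{V}_{j,z}$ whose columns are the uploads of the plain scheme. It shares $\mathbf{V}_{j,\pi_j(i)}$ for slot $(j,i)$. From this, the databases compute shares of $G_j\mathbf{Y}_{j,\pi_j(i)}+B_j\mathbf{V}_{j,\pi_j(i)}$. For the slice at step $E+1$, the user applies the update, restarts the plain scheme, draws new permutations, and uploads new shares for all slots. Finally, it shares the new key. Correctness follows by induction from (P1).

\emph{Privacy and security:} Fix the inputs and a set $\cT\in\cP$. The view of $\cT$ is a function of the instructions and of the shares given to $\cT$ at initialization and in the writing phases. Condition on all permutations that are drawn. Then every object that is shared is a constant, because users compute only with reconstructed secrets. Each object is shared with new noise. Hence, the shares given to $\cT$ are jointly uniform and independent of the permutations, and thus of the instructions.

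The instructions split into arrays
\begin{align}\label{array}
\big(\ins_j(\boldsymbol{\theta},\pi_j(i))\big)_{i\in\cZ},
\end{align}
one for each slice, cycle and $j$, where $\boldsymbol{\theta}$ lists the indices of that cycle. A cycle that is only partly observed contributes a fixed part of such an array. Different arrays use independent permutations, so it suffices to consider one of them. Let $\boldsymbol{\theta}'$ be another index sequence. By (P2), each instruction sequence is produced by equally many seeds under $\boldsymbol{\theta}$ and under $\boldsymbol{\theta}'$. Hence, there is a permutation $\sigma$ of $\cZ$ with
\begin{align}
\ins_j(\boldsymbol{\theta}',z)=\ins_j(\boldsymbol{\theta},\sigma(z)),\qquad z\in\cZ.
\end{align}
Since $\sigma\circ\pi_j$ is also a uniform permutation, \eqref{array} has the same distribution under $\boldsymbol{\theta}$ and $\boldsymbol{\theta}'$. Thus, the distribution of the view does not depend on the inputs. The scheme is masked linear, with the instructions and the key shares as control parts, and with the permutations and the noise in the key shares as control coins.

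\emph{Costs:} Apart from the control parts, database $n$ stores at most
\begin{align}
(E+1)|\cZ|\cdot\lambda M\ell\cdot k_nh=\frac{\lambda k_n}{g}ML\leq\frac{\lceil Dx_n\rceil}{D}ML
\end{align}
symbols. It stores nothing at all if $x_n=0$. Each step occurs once per round, so the payload downloaded in a round has length at most
\begin{align}
|\cZ|\,kh\,(c_RE\ell+\lambda M\ell)=\frac kg\cdot\frac{Ec_R+\lambda M}{E+1}\,L.
\end{align}
The same bound holds for the upload, with $c_W$ in place of $c_R$. Moreover, $k/g\leq(x([N])+N/D)/\lambda$. We choose $D$ and $E$ large. The lengths of the control parts do not depend on $h$, while $L$ is proportional to $h$. Choosing $h$ large completes the proof.
\end{Proof}

Theorem~\ref{ach} now follows. Given \eqref{acheq}, put $c_R=\eta(\lambda)C_R$ and $c_W=\eta(\lambda)C_W$, so that $1/\lambda+1/c_R+1/c_W<1$. For large $J$, there are positive integers with $K+r+w=J$ and
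\begin{align}
\lambda':=J/K<\lambda,\qquad J/r<c_R,\qquad J/w<c_W.
\end{align}
Let $x$ attain the maximum in \eqref{eta}. Apply Lemma~\ref{pool} to the triple of Lemma~\ref{plain} and the vector $(\lambda'/\lambda)x$. For small $\epsilon$, the storage constraints are met and the costs are at most $C_R$ and $C_W$. For \eqref{closed}, take $C_R=C_W$ and $\lambda=p-\mu_\cP$. Then $x=\mu$ is feasible in \eqref{eta}, so $\eta(\lambda)\geq\lambda/p$.

\subsection{Example}

Consider $N=6$ databases with storage constraints $(1,1,1,1,\frac12,\frac12)$, any two of which may collude. Give them $(2,2,2,2,1,1)$ shares, so that $k=10$ and $g=6$. Lemma~\ref{plain} with $K=r=w=1$ uses three virtual databases and gives the triple $(3,3,3)$. After pooling, the payload of database $n$ occupies $3k_n/6=\mu(n)$ copies of the model, and each phase costs $3\cdot\frac{10}{6}=5$ in the limit. An arbitrarily small change of the parameters makes room for the key. The total cost approaches 10, which is \eqref{closed} with $p=5$ and $\mu_\cP=2$.

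\subsection{Comparison with Other Schemes}

For $T=1$, \eqref{closed} equals $4R/(R-K-1)$ at $K=1/\max_n\mu(n)$ and $R=Kp$. This is the cost in \cite{source} when $K$ and $R$ are integers with an odd difference. Theorem~\ref{ach} approaches it without these conditions. In the two worked examples of \cite{source}, the cost falls from 5.99 to about 5.87, and from 6.16 to about 5.74.

The gain is larger under collusion. Without dropouts, and with both indices and updates protected against $T$ databases, \cite[Thm.~1]{jiajafar} gives
\begin{align}
\frac1{C_R}+\frac1{C_W}=1-\frac{3T-2}{N}-\frac1{N\mu}
\end{align}
for homogeneous storage with $1/\mu$ an integer and $N\geq3T+1/\mu$. Corollary~\ref{cap} replaces $3T-2$ by $T$. For $T=N/4$, fixed $\mu$ and large $N$, the total cost falls from 16 to $16/3$. Our scheme uses one more exchange than is allowed in \cite{jiajafar}, in order to fetch the key. Its queries therefore depend on the storage, which is also why it can exceed the asymptotic capacity of secure PIR in \cite{csa}.

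\section{Converse}

In this section, we prove Theorem~\ref{conv}. We update $a$ submodels, and then read them back in the same order after a delay. A low reading cost means that the downloads made during the delay reveal little about the updates, so new information about them must arrive when they are read back. A database cannot know the delay, and must be ready for all delays at once. The information that it can supply is limited by what was uploaded to it.

\subsection{A Window of Rounds}

Fix integers $a,b\geq0$ with $a+b=M$. Let $\cT$ be empty, or, if the scheme is freshly masked, any member of $\cP$. Let the initial model $W$ be uniform. Run any number of rounds with index 1 and zero updates, and renumber the subsequent rounds as $1,2,\dotsc$. In round $t\leq a$, submodel $t$ receives an independent uniform update $X_t$. Rounds $a+1,\dotsc,a+M$ have zero updates, and indices to be chosen later. Put $V=S_\cT^{[a]}$, and define
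\begin{align}
\bar u_n(t)=\min\Big\{\sum_{i=t}^{a}u_{n,i},\ \mu(n)M\Big\},\qquad
\bar d_n(\delta)=\min\Big\{\sum_{s=1}^{\delta}d_{n,a+s},\ \mu(n)M\Big\}.
\end{align}

The following lemma, proved in Appendix~\ref{appA}, allows us to condition on $V$ and on the randomness of the writing rounds without revealing the updates. It is the only place where fresh masking is used.

\begin{lemma}\label{couple}
The variables $W,X_1,\dotsc,X_a,S^{[0]},\dotsc,S^{[a]}$ can be realized with their true joint distribution, together with a finite random variable $\Omega$, so that $\Omega$ is independent of $(X_1,\dotsc,X_a)$, the pair $(W,V)$ is a function of $\Omega$, and each $S^{[t]}$, $0\leq t\leq a$, is a function of $(\Omega,X_{\leq t})$.
\end{lemma}

Let $\Xi$ denote the coins of the users after round $a$. They are independent of all variables in Lemma~\ref{couple}, and we include them in $\Omega$.

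\begin{lemma}\label{window}
For every such window of rounds,
\begin{align}\label{wineq}
\sum_{n\notin\cT}\left(\sum_{t=1}^a\bar u_n(t)+\sum_{\delta=1}^b\bar d_n(\delta)\right)\geq\frac{M(M+1)}2.
\end{align}
\end{lemma}

\begin{Proof}
\emph{Step 1: What a database can supply.} Number the exchanges after round $a$ by $i=1,2,\dotsc$. Let $U_{n,i}$ and $A_{n,i}$ be the message to database $n$ and its reply in exchange $i$. For $1\leq t\leq a$ and $1\leq s\leq M$, define
\begin{align}\label{rho}
\rho_n(t,s)=\sum_{i\text{ in round }a+s}H\big(A_{n,i}\,\big|\,S_n^{[t-1]},U_{n,\leq i},A_{n,<i}\big),\qquad\rho(t,s)=\sum_{n\notin\cT}\rho_n(t,s).
\end{align}
The number $\rho_n(t,s)$ depends only on the distribution of the view of database $n$. By privacy, \emph{it does not depend on the indices chosen after round $a$}.

Since $A_{n,i}$ is a function of $(S_n^{[a]},U_{n,\leq i})$, we have
\begin{align}
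\sum_{s=1}^M\rho_n(t,s)=\sum_iI\big(S_n^{[a]};A_{n,i}\,\big|\,S_n^{[t-1]},U_{n,\leq i},A_{n,<i}\big)
\leq H\big(S_n^{[a]}\,\big|\,S_n^{[t-1]}\big)\leq\bar u_n(t)L.\label{supply}
\end{align}
For the first inequality, the summands are some of the terms in the chain rule for the conditional mutual information between $S_n^{[a]}$ and $(U_{n,1},A_{n,1},U_{n,2},\dotsc)$. The second follows from the storage constraint, and from the fact that $S_n^{[a]}$ is a function of $S_n^{[t-1]}$ and the messages received in rounds $t,\dotsc,a$.

\emph{Step 2: The effect of one reading.} Fix the indices after round $a$. Let $\cY_s$ be the list of all messages and replies in rounds $a+1,\dotsc,a+s$, and define
\begin{align}
\Psi(t,s)=H(X_t,\dotsc,X_a\,|\,\Omega,X_{<t},\cY_s),\qquad\Psi(a+1,s)=0.
\end{align}
Suppose that round $a+s$ requests submodel $t\leq a$. Its user outputs $W_t+X_t$, so $X_t$ is a function of $(\Omega,\cY_s)$, and $\Psi(t+1,s)=\Psi(t,s)$. Therefore,
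\begin{align}\label{step}
\Psi(t,s-1)-\Psi(t+1,s)\leq H(\cY_s\,|\,\cY_{s-1},\Omega,X_{<t})\leq\rho(t,s).
\end{align}
To see the last inequality, expand the entropy in the order in which the messages are sent. The messages of the user are functions of $\Xi$ and earlier replies. The replies of $\cT$ are functions of $V$ and earlier messages. These terms vanish. For a reply of a database $n\notin\cT$, the conditioning determines $S_n^{[t-1]}$ by Lemma~\ref{couple}, so its term is at most the corresponding term in \eqref{rho}.

\emph{Step 3: Reading with a delay.} For each integer $\delta$ with $1-a\leq\delta\leq b$, we choose a different index sequence. In it, round $a+t+\delta$ requests submodel $t$ for $t_0\leq t\leq a$, where $t_0=\max\{1,1-\delta\}$. If $\delta>0$, then rounds $a+1,\dotsc,a+\delta$ request submodels $a+1,\dotsc,a+\delta$. The remaining indices are arbitrary. Summing \eqref{step} gives
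\begin{align}\label{diag}
\sum_{t=t_0}^a\rho(t,t+\delta)\geq\Psi(t_0,t_0+\delta-1).
\end{align}
If $\delta\leq0$, the right side is $\Psi(1-\delta,0)=(a+\delta)L$, as $\Omega$ is independent of the updates.

If $\delta>0$, the right side is $\Psi(1,\delta)\geq aL-H(\cY_\delta|\Omega)$. Let $O=(W_{a+1},\dotsc,W_{a+\delta})$. It is a function of $(\cY_\delta,\Xi)$ by correctness, and it is independent of $(V,\Xi)$ by security. As $(V,\Xi,O)$ is a function of $\Omega$,
\begin{align}
H(\cY_\delta|\Omega)\leq H(\cY_\delta|V,\Xi,O)=H(\cY_\delta|V,\Xi)-\delta L\leq\sum_{n\notin\cT}\bar d_n(\delta)L-\delta L.
\end{align}
The last inequality holds because $\cY_\delta$ can be computed from $(V,\Xi)$ once we are given, for each $n\notin\cT$, either its replies in these rounds or its content $S_n^{[a]}$. Hence, for $\delta>0$, the right side of \eqref{diag} is at least $(a+\delta)L-\sum_{n\notin\cT}\bar d_n(\delta)L$.

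\emph{Step 4: Adding the delays.} By Step 1, the same array $\rho$ appears in \eqref{diag} for every $\delta$. Different values of $\delta$ use disjoint sets of its entries, all of which are nonnegative. Adding over $\delta$ and using \eqref{supply}, we obtain
\begin{align}
\sum_{n\notin\cT}\sum_{t=1}^a\bar u_n(t)\ \geq\ \frac1L\sum_{t=1}^a\sum_{s=1}^M\rho(t,s)\ \geq\ \sum_{\delta=1-a}^{b}(a+\delta)-\sum_{n\notin\cT}\sum_{\delta=1}^b\bar d_n(\delta).
\end{align}
The first sum on the right is $1+2+\dotsb+M$, which proves \eqref{wineq}.
\end{Proof}

\subsection{Proof of Theorem~\ref{conv}}

Consider the $\tau$ windows that start after rounds $0,1,\dotsc,\tau-1$ of the original numbering. For each $n\in[N]$, let $x_n$ be the average over these windows of the expression in parentheses in \eqref{wineq}, divided by $M(M+1)$. The vector $x$ does not depend on $\cT$. The expression has $M$ terms, each at most $\mu(n)M$, so $0\leq x_n\leq\mu(n)$. Lemma~\ref{window} gives $x(\cT^c)\geq\frac12$.

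For an arbitrary scheme, $\cT=\emptyset$ gives $2x([N])\geq1$. For a freshly masked scheme, $x$ is feasible in \eqref{eta} at $\lambda=\frac12$, so $\eta(\frac12)>0$ and $2x([N])\geq1/\eta(\frac12)$. Write $\eta^*=1$ in the first case and $\eta^*=\eta(\frac12)$ in the second.

On the other hand, $\bar u_n(t)$ is bounded by a sum over $a-t+1$ rounds, and $\bar d_n(\delta)$ by a sum over $\delta$ rounds. Therefore, in the original numbering,
\begin{align}
M(M+1)\,x([N])\leq\frac{a(a+1)}{2\tau}\sum_{t=1}^{\tau+M}\sum_{n=1}^Nu_{n,t}+\frac{b(b+1)}{2\tau}\sum_{t=1}^{\tau+M}\sum_{n=1}^Nd_{n,t}.
\end{align}
Letting $\tau\to\infty$ gives
\begin{align}\label{lines}
a(a+1)C_W+b(b+1)C_R\geq\frac{M(M+1)}{\eta^*}\qquad\text{whenever }a+b=M.
\end{align}

The cases $a=0$ and $b=0$ show that both costs are positive. Let $\gamma=1/C_R+1/C_W$, and put $\alpha=\frac{M+1}{\gamma C_W}$ and $\beta=\frac{M+1}{\gamma C_R}$, so that $\alpha+\beta=M+1$. Choose $a=\lfloor\alpha\rfloor$ and $b=M-a$. Then $a\leq\alpha\leq a+1$ and $b\leq\beta\leq b+1$. From $(\alpha-a)(a+1-\alpha)\geq0$, we get $a(a+1)/\alpha\leq2a+1-\alpha$, and similarly for $b$ and $\beta$. Thus,
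\begin{align}
a(a+1)C_W+b(b+1)C_R=\frac{M+1}{\gamma}\left(\frac{a(a+1)}{\alpha}+\frac{b(b+1)}{\beta}\right)\leq\frac{(M+1)^2}{\gamma}.
\end{align}
Comparing with \eqref{lines} yields $\gamma\leq(1+1/M)\eta^*$, which proves \eqref{conv1} and \eqref{conv2}.

\section{Discussion and Conclusions}

We showed that private reading and private writing draw on a common budget, so that a total cost of 4 is necessary for large $M$. We also showed that, for long submodels, a secret shared memory can run a non-colluding PRUW scheme in full view of all databases at a vanishing extra cost. Together, these results give the optimal tradeoff of freshly masked schemes for any number $T<N$ of colluding databases, in the limit of many submodels and large total storage.

Some limitations remain. We do not determine the optimal cost at a fixed finite storage level, although Theorem~\ref{scale} reduces this question, for masked linear schemes with homogeneous storage, to the case of two databases. We do not know whether \eqref{conv2} holds without fresh masking. Our scheme relies on the users not to reveal the key to the databases. This is permitted by the model of \cite{source}, but the schemes given there do not need it. Finally, with all other parameters fixed, our construction uses $L=2^{O(M^2)}$, so it establishes a limit rather than a practical protocol. It would be valuable to know how closely this limit can be approached with short submodels.

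\appendix

\section{Proof of Lemma~\ref{couple}}\label{appA}

Let $P_t(s'|s,x)$ be the probability that round $t\leq a$ changes the storage from $s$ to $s'$ when its update is $x$. This is well defined because each user has independent coins and no memory of the past. For a reachable state $s$, let $\phi_t(v|s)$ be the probability that $V=v$ when the scheme continues from $S^{[t]}=s$. By fresh masking, it does not depend on the updates in rounds $t+1,\dotsc,a$. If $\cT$ is empty, this is trivially true. Consequently, for every $x$,
\begin{align}\label{harm}
\phi_{t-1}(v|s)=\sum_{s'}P_t(s'|s,x)\,\phi_t(v|s'),\qquad\phi_a(v|s)=\mathbf{1}_{\{s_\cT=v\}}.
\end{align}
Whenever $\phi_{t-1}(v|s)>0$, it follows that
\begin{align}
\tilde P_t(s'|s,x,v)=\frac{P_t(s'|s,x)\,\phi_t(v|s')}{\phi_{t-1}(v|s)}
\end{align}
is a probability distribution in $s'$.

Draw $(W,S^{[0]})$ from its true distribution, and then draw $V$ from $\phi_0(\cdot|S^{[0]})$. Independently, for each $t$, draw a table $\xi_t$ that contains a sample from $\tilde P_t(\cdot|s,x,v)$ for every triple $(s,x,v)$ for which this is defined. Let $\Omega=(W,S^{[0]},V,\xi_1,\dotsc,\xi_a)$. Draw $X_1,\dotsc,X_a$ uniformly and independently of $\Omega$, and set
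\begin{align}
S^{[t]}=\xi_t\big(S^{[t-1]},X_t,V\big).
\end{align}
By induction, $\phi_t(V|S^{[t]})>0$, so the required entries always exist. The factors $\phi_t$ telescope, and an outcome $(w,v,x_1,\dotsc,x_a,s_0,\dotsc,s_a)$ has probability
\begin{align}
\Pr(W=w,S^{[0]}=s_0)\ q^{-aL}\ \prod_{t=1}^aP_t(s_t|s_{t-1},x_t)\ \mathbf{1}_{\{(s_a)_\cT=v\}}.
\end{align}
If some $\phi_t(v|s_t)$ is zero, then the outcome does not occur, and this expression is also zero by \eqref{harm}. This is the true joint distribution, with $V=S_\cT^{[a]}$. The stated properties of $\Omega$ hold by construction.

\section{Proof of Theorem~\ref{scale}}

Let $\mathcal{C}_0$ be the closure of the set of plainly achievable triples. Its definition does not involve $N$ or $T$. We show that it equals \eqref{norm}. Lemma~\ref{pool} with $x_n=\lambda/(N-T)$ shows that $\mathcal{C}_0$ is contained in \eqref{norm}.

Conversely, take a masked linear scheme with storage $\mu$ and costs at most $C_R$ and $C_W$. Fix a number $E$ of rounds and a set $\cT$ of size $T$. By (L3), at initialization and in every round, some value of the noise coins makes the payloads given to $\cT$ equal to zero. Let each party use the first such value, which it can find from what it knows. Correctness is preserved, since it holds for all values of the coins. By (L2), the databases in $\cT$ now always store and return zero payloads, and can be omitted.

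What remains is a plain scheme with $\ell=L$, whose virtual databases hold the payloads of the databases outside $\cT$, and whose seed is the list of all control coins up to round $E$. Indeed, by (L1), the seed and the indices determine all control parts. The user can thus decode and compute its uploads as in (P1), and the final contents determine the model because further rounds could read it. The instructions of database $n$ are not affected by our choice of noise. They are functions of its view in the original scheme, so privacy gives (P2).

This plain scheme stores at most $(N-T)\mu ML$ symbols. Its answers have total length at most $\sum_{t\leq E}\sum_{n\notin\cT}d_{n,t}L$, and similarly for its uploads. Now run the $\binom NT$ schemes obtained from all choices of $\cT$ side by side, on disjoint parts of longer submodels and with independent seeds. Each $n$ lies outside a fraction $1-T/N$ of the sets $\cT$. Since $E$ may be arbitrarily large, the triple
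\begin{align}
\left((N-T)\mu,\ \frac{N-T}{N}C_R+\epsilon,\ \frac{N-T}{N}C_W+\epsilon\right)
\end{align}
is plainly achievable for every $\epsilon>0$. Taking closures completes the proof.

\end{document}
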